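# Linear density and gradient estimators that preserve monotonicity: among convex bodies, only ellipsoids allow second-order accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The mean of a gamma or beta kernel density estimate is monotone whenever the true density is, and these kernels still have second-order accuracy. This paper determines on which convex bodies $\Omega\subset\mathbb R^d$, $d\ge2$, the two properties can coexist. We consider all linear estimators, with signed or nonnegative kernels, whose mean is nondecreasing in every direction in which the density is. We find the exact order of their minimax mean integrated squared error for the density ($r=0$) and its gradient ($r=1$), when the density has $r+2$ bounded derivatives. If $\Omega$ is not an ellipsoid, the order is $n^{-2/(d+2+2r)}$, even when the error is measured only away from the boundary. If $\Omega$ is an ellipsoid, the order is the classical $n^{-4/(d+4+2r)}$, except that it is $n^{-4/(d+7)}$ for the gradient over the whole support. Explicit nonnegative kernels attain all these rates.

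**KEYWORDS** Asymmetric kernel; convex body; density derivative estimation; ellipsoid; minimax rate; shape preservation

## 1. Introduction

This paper asks when a density with bounded support can be smoothed accurately without creating slopes that are not there. The question arises whenever the sign of an estimated derivative is used to locate peaks and valleys.

Funke and Hirukawa (2024) estimate a univariate density derivative by differentiating the beta and gamma kernel estimators of Chen (1999, 2000); see also Dobrovidov and Markovich (2014). They obtain an $O(b)$ bias from kernels of width $\sqrt b$, which we call second-order accuracy. They also observe that the weight function $\partial K(x,u)/\partial x=L_x(u)K(x,u)$ changes sign from negative to positive as $u$ increases.

This observation has an exact consequence. The function $L_x$ is increasing, and it has mean zero under $U\sim K(x,\cdot)$. Hence
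$$E\{\hat f^{(1)}(x)\}=\operatorname{Cov}\{L_x(U),f(U)\},$$
which has the correct sign whenever $f$ is monotone, for every $x$ and $b$. A significant estimated slope is therefore evidence of a true slope, however much smoothing is applied.

In $d$ dimensions the corresponding property is
$$\partial_ef\ge0\ \text{ on }\Omega\quad\Longrightarrow\quad\partial_eE(\hat f)\ge0\ \text{ on }\Omega,\qquad\text{for every direction }e. \tag{1}$$
On $\mathbb R^d$, an ordinary nonnegative kernel has this property because convolution commutes with differentiation. This is what connects gradient significance maps (Godtliebsen et al. 2002) to the density itself. Property (1) also implies that if $f$ depends on a single index $\xi\cdot x$, then so does $E(\hat f)$.

The usual multivariate asymmetric kernels do not have the property. Take the product beta kernel on the unit square (Bouezmarni and Rombouts 2010) and $f(u)\propto1+(u_1+u_2)^2$. Then $E\{\hat f(x)\}$ is a function of $x_1+x_2$ plus a positive multiple of $x_1(1-x_1)+x_2(1-x_2)$. The second term creates a false ridge along the diagonal. One may hope to repair this by designing a better kernel. We show that on the square any linear repair sacrifices second-order accuracy.

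The paper makes two contributions. First, for every convex body in dimension $d\ge2$, it finds the minimax rate among linear estimators satisfying (1), for the density and for its gradient (Theorem 2.2). The rates separate ellipsoids from all other bodies. The lower bounds cover every nonrandom kernel that satisfies (1), and they hold even if $f$ is known to be a quadratic polynomial. Second, it proves the geometric inequality behind this separation (Theorem 3.1). The inequality characterises ellipsoids, and it measures how far existing kernels are from satisfying (1).

Earlier minimax work on asymmetric kernels treats one kernel family at a time (Bertin and Klutchnikoff 2011; Bertin et al. 2023; Ouimet 2026). In particular, the Dirichlet kernel of Aitchison and Lauder (1985) attains $n^{-4/(d+4)}$ on the simplex (Bertin et al. 2023), so nonnegativity alone does not cause our slower rate. Bertin and Klutchnikoff (2026) study how the geometry of the support affects unrestricted pointwise estimation. Shape preservation is known to be restrictive in several dimensions: see Herbst and Pitt (1991) for diffusions and the coordinatewise order, Janson and Tysk (2004) for convexity under parabolic equations, and Sauer (1991) for Bernstein polynomials. To our knowledge, neither the classification of supports nor the rates below have been obtained before.

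Section 2 defines the estimators and states their convergence rates. Section 3 presents the geometric inequality, and Section 4 concludes. Proofs are collected in the Appendix.

A convex body is a compact convex set with nonempty interior, and $|\Omega|$ is its volume. We write $f^{(0)}=f$, $f^{(1)}=\nabla f$ and $\partial_e=e\cdot\nabla$. The modified Bessel functions of the first kind are $I_0$ and $I_1$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\Omega$, $D$, $L$ and the function $k$, all introduced below. The same holds for $c,C>0$, whose values may change between lines.

## 2. Estimators and their large-sample properties

### 2.1. The estimators

A linear estimator and its gradient have the form
$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad\hat f^{(1)}(x)=\frac1n\sum_{i=1}^n\nabla_xK(x,X_i).$$
The kernel $K$ is nonrandom. It may depend on $n$ and take negative values. We write
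$$Tg(x)=\int_\Omega K(x,u)g(u)\,du,$$
so that $E(\hat f)=Tf$. Two kernels, each with a smoothing parameter $b\in(0,1/2]$, will turn out to be optimal.

The first is the *contraction kernel* ($\mathcal J=C$), which is the usual device for mollifying on a convex set. Fix a smooth probability density $k$ supported in the interior of $\Omega$, and put
$$K_C(x,u)=\frac1{b^d}\,k\left\{\frac{u-(1-b)x}{b}\right\}.$$
It is available on every convex body. Its width is $b$, which is the same order as its bias.

The second is the *spherical kernel* ($\mathcal J=S$) on the unit ball. With $z(x)=(1-|x|^2)^{1/2}$, it is
$$K_S(x,u)=2\pi a_b\exp\left(\frac{x\cdot u}b\right)I_0\left\{\frac{z(x)z(u)}b\right\},\qquad a_b^{-1}=\int_{\mathbb S^{d+1}}e^{q_1/b}\,dq.$$
It is the von Mises–Fisher kernel (Hall et al. 1987) on the sphere $\mathbb S^{d+1}$, carried to the ball by the standard correspondence between the two (Dai and Xu 2013). It is nonnegative and integrates to one in each argument, so the estimate is itself a density. An affine change of variables transfers it to any ellipsoid.

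### 2.2. Regularity conditions

Fix $r\in\{0,1\}$.

**Assumption 2.1:** The observations are i.i.d. with density $f$ on a convex body $\Omega\subset\mathbb R^d$, where $d\ge2$. The error is measured on a fixed set $D$, which is either $\Omega$ or a convex body in the interior of $\Omega$.

**Assumption 2.2:** The density belongs to the class $\mathcal F_r$ of densities whose partial derivatives of orders $0,\dots,r+2$ are continuous on $\Omega$ and bounded by $L$, where $L>1/|\Omega|$.

**Assumption 2.3:** The kernel belongs to $L^2(\Omega\times\Omega)$. If $r=1$, its weak gradient $\nabla_xK$ belongs to $L^2(D\times\Omega)$. Property (1) holds for every polynomial density $f$, where $\partial_eTf\ge0$ is understood in the sense of distributions on the interior of $\Omega$.

For $r=1$, Assumption 2.2 is third-order smoothness, as in the univariate theory. Assumption 2.3 imposes (1) only for polynomials. This enlarges the class of competing estimators and so strengthens the lower bounds.

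### 2.3. Convergence properties of the estimators

#### 2.3.1. Local property

**Theorem 2.1:** *Let Assumptions 2.1 and 2.2 hold, with $\Omega$ the unit ball when $\mathcal J=S$. The following statements hold for $\mathcal J\in\{C,S\}$, uniformly in $x\in\Omega$ and $f\in\mathcal F_r$.*

*(i) Monotonicity: there is a function $W_{\mathcal J}\ge0$ such that*
$$\nabla Tg(x)=\int_\Omega W_{\mathcal J}(x,u)\nabla g(u)\,du\qquad\text{for all }g\in C^1(\Omega).$$
*In particular, Assumption 2.3 is satisfied.*

*(ii) Bias:* $\ |E\{\hat f^{(r)}_{\mathcal J}(x)\}-f^{(r)}(x)|\lesssim b$.

*(iii) Variance:*
$$\operatorname{tr}\operatorname{Var}\{\hat f^{(r)}_{\mathcal J}(x)\}\lesssim\begin{cases}n^{-1}b^{-d-2r}&\text{for }\mathcal J=C,\\ n^{-1}b^{-d/2-r}\{z(x)+\sqrt b\}^{-1-2r}&\text{for }\mathcal J=S.\end{cases}$$
*If $\mathcal J=S$, $r=1$ and $f$ vanishes on $\partial\Omega$, the exponent $-1-2r$ may be replaced by $-1$.*

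Setting $d=r=1$ in the bound for the spherical kernel gives $n^{-1}b^{-3/2}$ in the interior and $n^{-1}b^{-3}$ at the boundary. These are the orders that Funke and Hirukawa (2024) find for the beta kernel.

#### 2.3.2. Global property

Define the mean integrated squared error ('MISE') and its minimax value by
$$MISE_r(K,f)=E\int_D|\hat f^{(r)}-f^{(r)}|^2dx,\qquad R_{n,r}=\inf_K\sup_{f\in\mathcal F_r}MISE_r(K,f).$$
The infimum runs over all kernels that satisfy Assumption 2.3. The following theorem is the main result.

**Theorem 2.2:** *Under Assumptions 2.1–2.3, the following statements hold as $n\to\infty$.*

*(i) If $\Omega$ is not an ellipsoid, then*
$$R_{n,r}\asymp n^{-2/(d+2+2r)}.$$
*The contraction kernel with $b\asymp n^{-1/(d+2+2r)}$ attains this rate.*

*(ii) If $\Omega$ is an ellipsoid, and either $r=0$ or $D\ne\Omega$, then*
$$R_{n,r}\asymp n^{-4/(d+4+2r)}.$$
*The spherical kernel with $b\asymp n^{-2/(d+4+2r)}$ attains this rate.*

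*(iii) If $\Omega$ is an ellipsoid, $r=1$ and $D=\Omega$, then*
$$R_{n,1}\asymp n^{-4/(d+7)}.$$
*The spherical kernel with $b\asymp n^{-2/(d+7)}$ attains this rate.*

*All three lower bounds remain valid when $\mathcal F_r$ is replaced by the polynomial densities of degree at most two that it contains.*

The rate in (ii) is the classical optimal rate under smoothness $r+2$ (Stone 1980). On an ellipsoid, property (1) therefore costs nothing in rate, except for the gradient near the boundary. On every other convex body it costs a full order of smoothness, and further derivatives of $f$ do not help. For $d=2$ the rates are as follows.

| Target | Ellipse | Any other convex body |
|---|---|---|
| Density | $n^{-2/3}$ | $n^{-1/2}$ |
| Gradient, interior region | $n^{-1/2}$ | $n^{-1/3}$ |
| Gradient, whole support | $n^{-4/9}$ | $n^{-1/3}$ |

The loss in (i) is not confined to a boundary layer. It is present on any fixed ball inside $\Omega$, because (1) links the amount of smoothing at interior points to the amount of smoothing at the boundary.

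The loss in (iii) does come from a boundary layer. For densities in $\mathcal F_1$ that vanish on the boundary of an ellipsoid, Theorem 2.1 gives an MISE of order at most $n^{-4/(d+6)}$ over the whole support. This is the counterpart of the rate $n^{-4/7}$ of Funke and Hirukawa (2024), whose integrability condition likewise forces $f$ to vanish at the boundary.

## 3. The geometry behind the rates

Let $(U_x)_{x\in\Omega}$ be any family of random vectors with values in $\Omega$. For a normalised nonnegative kernel, $U_x$ is a draw from $K(x,\cdot)$. Define the *displacement*, the *width* and the *distortion* of the family by
$$B=\sup_x|EU_x-x|,\qquad H=\sup_xE|U_x-x|,$$
$$\eta=\sup\Big\{\big|E|\xi\cdot(U_x-x)|-E|\xi\cdot(U_y-y)|\big|:\ |\xi|=1,\ x,y\in\Omega,\ \xi\cdot x=\xi\cdot y\Big\}.$$
The distortion is zero if smoothing maps every function of a single index to a function of the same index.

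**Theorem 3.1:** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a convex body. There is a constant $C$ such that*
$$H\le C(B+\eta) \tag{2}$$
*for every family $(U_x)_{x\in\Omega}$ if and only if $\Omega$ is not an ellipsoid.*

Second-order accuracy requires $B\ll H$, and (2) shows that this forces distortion. The reason is easiest to see in the plane. At a boundary point, a small displacement allows smoothing only along the tangent. Without distortion, the two endpoints of any chord must spread their mass equally across that chord. These conditions can be met for all chords, with nonzero spread, only if the boundary is a conic. The algebra in this last step resembles the argument of Segre (1955) that ovals in finite planes of odd order are conics.

Theorem 3.1 also applies to kernels that violate (1).

**Corollary 3.2:** *Consider the product beta kernel on the cube or the Dirichlet kernel on the simplex, with $d\ge2$ and $b$ small enough. There are points $x,y\in\Omega$ and a density $f$, with Lipschitz constant at most $C$, such that $f$ is constant along the direction $y-x$ and*
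$$|E\{\hat f(x)\}-E\{\hat f(y)\}|\ge c\sqrt b.$$

No larger order is possible, since the bias of these estimators is $O(\sqrt b)$ for Lipschitz densities.

## 4. Conclusion

Beta and gamma kernels combine second-order accuracy with the preservation of monotonicity. For linear estimators on convex bodies in two or more dimensions, we have shown that this combination survives exactly on ellipsoids, and we have found the optimal rates on every such body. On a cube or a simplex, one must accept either a slower rate or false slopes in some directions.

The results concern bounded convex supports, nonrandom kernels and monotonicity in all directions. Unbounded supports, nonlinear estimators and preservation in a prescribed finite set of directions remain to be studied.

## Appendix

### A.1. A list of useful results

The first lemma shows that property (1) produces a family of positive measures with no distortion, even when $K$ is signed. The second bounds the width of such a family on the ball. The third converts a small width into a large variance. Throughout, $f_0=1/|\Omega|$ and $\chi_\xi(u)=\exp(i\xi\cdot u)$.

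#### A.1.1. Lemma A.1

*Under Assumptions 2.1 and 2.3, the following statements hold.*

*(a) $T$ maps polynomials of degree at most $j$ to polynomials of degree at most $j$, up to null sets.*

*(b) There are finite nonnegative measures $W_x$ on $\Omega$, $x\in\Omega$, such that $\nabla Tg(x)=\int\nabla g\,dW_x$ for all polynomials $g$ and for $g=\chi_\xi$.*

*(c) The image of $W_x$ under $u\mapsto\xi\cdot u$ depends on $x$ only through $\xi\cdot x$. The mass $\lambda=W_x(\Omega)$ does not depend on $x$.*

When $\lambda>0$, we let $U_x$ have law $W_x/\lambda$. By (c), this family has $\eta=0$.

#### A.1.2. Lemma A.2

*Let $\Omega$ be the unit ball, $d\ge2$, and let $(U_x)$ have $\eta=0$. For $x\in\Omega$ and $|\xi|=1$,*
$$E|\xi\cdot(U_x-x)|\le B+\sqrt{2B\{1-(\xi\cdot x)^2\}}.$$

#### A.1.3. Lemma A.3

*In the setting of Lemma A.1, suppose that $|1-\lambda|\le1/8$. Put*
$$V_r=\int_D\int_\Omega|\nabla_x^rK(x,u)|^2du\,dx,\qquad\Xi_x=\{\xi\in\mathbb R^d:E|\xi\cdot(U_x-x)|\le1/8\}.$$

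*(a) If $r=1$, then $V_1\gtrsim\int_D\int_{\Xi_x}|\xi|^2d\xi\,dx$.*

*(b) If $H\le h$ and $0<h\le c$, then $V_r\gtrsim h^{-d-2r}$.*

#### A.1.4. Proof of Lemma A.1

Applying (1) to $f_0$ with directions $\pm e$ shows that $Tf_0$ is constant. For a polynomial $P$ with average $\bar P$ on $\Omega$, the function $f_0+\varepsilon(P-\bar P)$ is a density for small $\varepsilon>0$. By linearity, (1) holds for all polynomials. In particular, $\partial_eP=0$ implies $\partial_eTP=0$.

(a) We use a standard argument from the theory of ridge functions (Pinkus 2015). Let $P_\xi(u)=(\xi\cdot u)^j$ with $\xi\ne0$. All derivatives of $TP_\xi$ in directions orthogonal to $\xi$ vanish. Since $\Omega$ is convex, $TP_\xi(x)=G(\xi\cdot x)$ almost everywhere for some locally integrable $G$.

In a plane containing $\xi$, choose $\xi_1,\dots,\xi_{j+1}$ so that these vectors and $\xi$ are pairwise nonparallel. In the same plane choose nonzero $e_l\perp\xi_l$. The polynomials $P_{\xi_l}$ form a basis of the homogeneous polynomials of degree $j$ on that plane, so $P_\xi$ is a linear combination of them. Since $\partial_{e_l}TP_{\xi_l}=0$,
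$$0=\partial_{e_1}\cdots\partial_{e_{j+1}}TP_\xi=G^{(j+1)}(\xi\cdot x)\prod_l(e_l\cdot\xi).$$
The product is nonzero, so $G$ is a polynomial of degree at most $j$. Powers of linear forms span all polynomials, which proves (a).

(b) Fix $e\ne0$. For a polynomial $g$, choose a polynomial $P$ with $\partial_eP=g$ and set
$$\Lambda_{x,e}(g)=\partial_eTP(x).$$
This does not depend on the choice of $P$. It is nonnegative for every $x\in\Omega$ when $g\ge0$ on $\Omega$; at boundary points this follows because $\partial_eTP$ is a polynomial. By the Weierstrass and Riesz theorems, $\Lambda_{x,e}$ is integration against a finite nonnegative measure on $\Omega$.

Let $\phi$ be a univariate polynomial. By the proof of (a), $T\{\phi(\xi\cdot u)\}(x)=G_{\phi,\xi}(\xi\cdot x)$ for a polynomial $G_{\phi,\xi}$. If $e\cdot\xi\ne0$, taking $P=\phi(\xi\cdot u)/(e\cdot\xi)$ gives
$$\Lambda_{x,e}\{\phi'(\xi\cdot u)\}=G_{\phi,\xi}'(\xi\cdot x). \tag{A1}$$
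The right-hand side does not involve $e$. Given two directions $e$ and $e'$, the vectors $\xi$ orthogonal to neither are dense, so the corresponding powers of linear forms still span all polynomials. Hence $\Lambda_{x,e}=\Lambda_{x,e'}$. Calling the common measure $W_x$ proves (b) for polynomials.

The Taylor polynomials of $\chi_\xi$ converge in $C^1(\Omega)$. Their images under $T$ converge in $L^2$, and the gradients of these images converge uniformly. Thus $T\chi_\xi$ has a $C^1$ version that satisfies the same formula.

(c) The first claim follows from (A1) with $e=\xi$ and the Weierstrass theorem. Since $d\ge2$, any two points satisfy $\xi\cdot x=\xi\cdot y$ for some $\xi\ne0$. The second claim follows. ■

#### A.1.5. Proof of Lemma A.2

Let $|y|=1$. Since $|U_y|\le1$,
$$|U_y-y|^2\le2\,y\cdot(y-U_y).$$
The variable $y\cdot(y-U_y)$ is therefore nonnegative, and its mean is at most $B$. It follows that $E|y\cdot(U_y-y)|\le B$ and $E|U_y-y|\le\sqrt{2B}$.

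Put $t=\xi\cdot x$ and choose $|y|=1$ with $\xi\cdot y=t$. Write $\xi=ty+\sqrt{1-t^2}\,\tau$, where $\tau$ is a unit vector orthogonal to $y$. Since $\eta=0$,
$$E|\xi\cdot(U_x-x)|=E|\xi\cdot(U_y-y)|\le B+\sqrt{2B(1-t^2)}.\qquad ■$$

#### A.1.6. Proof of Lemma A.3

By Lemma A.1(b),
$$\nabla T\chi_\xi(x)=i\xi\,\chi_\xi(x)\varphi_x(\xi),\qquad\varphi_x(\xi)=\lambda E\{e^{i\xi\cdot(U_x-x)}\}.$$
For $\xi\in\Xi_x$,
$$|\varphi_x(\xi)-1|\le|\lambda-1|+E|\xi\cdot(U_x-x)|\le1/4.$$
Extend $K(x,\cdot)$ and $\nabla_xK(x,\cdot)$ by zero outside $\Omega$. Plancherel's theorem in $u$ and Fubini's theorem give
$$V_r=(2\pi)^{-d}\int_{\mathbb R^d}\int_D|\nabla^rT\chi_\xi(x)|^2dx\,d\xi. \tag{A2}$$
This proves (a). If $H\le h$, every $\Xi_x$ contains the ball $\{|\xi|\le1/(8h)\}$, so (b) follows for $r=1$.

For $r=0$, let $|\xi|\le1/(8h)$ and $\delta=\pi\xi/|\xi|^2$. If $x$ and $x+\delta$ belong to $D$, then
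$$T\chi_\xi(x+\delta)-T\chi_\xi(x)=i\pi\chi_\xi(x)\int_0^1e^{i\pi t}\varphi_{x+t\delta}(\xi)\,dt.$$
The modulus of this expression is at least $2-\pi/4>1$. When $|\xi|$ exceeds a constant depending on $D$, the set $D\cap(D-\delta)$ has volume at least $|D|/2$. For such $\xi$ we obtain $\int_D|T\chi_\xi|^2\ge|D|/8$. Integrating over these $\xi$ in (A2) gives $V_0\gtrsim h^{-d}$ for small $h$. ■

### A.2. Proof of Theorem 2.1

**For $\mathcal J=C$.** A change of variables gives
$$Tg(x)=\int g\{(1-b)x+bv\}k(v)\,dv,$$
and the argument of $g$ lies in $\Omega$ by convexity. Differentiation proves (i) with $W_C=(1-b)K_C$. The argument of $g$ is within $O(b)$ of $x$, which proves (ii). Finally, $\int|\nabla_x^rK_C|^2du\lesssim b^{-d-2r}$, which proves (iii).

**For $\mathcal J=S$.** Abbreviate $z=z(x)$, $\zeta=z(u)$ and $s=z\zeta/b$. We treat interior $x$; the bounds extend to the boundary by continuity.

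*Proof of (i).* Put
$$W_S(x,u)=2\pi a_be^{x\cdot u/b}\,\frac\zeta z\,I_1(s)=2\pi a_be^{x\cdot u/b}\,\frac b{z^2}\,sI_1(s).$$
The functions $I_0(s)$ and $I_1(s)/s$ are entire in $s^2$, so $K_S$ and $W_S$ are smooth on $\Omega\times\Omega$. Moreover, $W_S\ge0$, and $W_S=0$ when $|u|=1$. The identities $I_0'=I_1$ and $(sI_1)'=sI_0$ give
$$\nabla_xK_S=\frac{uK_S-xW_S}b=-\nabla_uW_S. \tag{A3}$$
Integration by parts proves (i).

*Proof of (ii).* Write points of $\mathbb S^{d+1}$ as
$$q=(u,y_1,y_2)=(u,\zeta\cos\theta,\zeta\sin\theta).$$
In these coordinates, surface measure is $du\,d\theta$. Define
$$\mathcal SG(p)=a_b\int_{\mathbb S^{d+1}}e^{p\cdot q/b}G(q)\,dq.$$
Take $p=(x,z,0)$ and integrate out $\theta$. For any continuous function $P$ of $u$ alone,
$$\mathcal SP(p)=\int K_S(x,u)P(u)\,du,\qquad\mathcal S(y_1P)(p)=z\int W_S(x,u)P(u)\,du. \tag{A4}$$
In particular, $K_S$ integrates to one in $u$, and by symmetry also in $x$.

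Laplace's method gives $a_b\asymp b^{-(d+1)/2}e^{-1/b}$, and shows that $1-p\cdot q$ has mean $O(b)$ under the density $a_be^{p\cdot q/b}$. By the Funk–Hecke formula (Dai and Xu 2013, Chapter 1), $\mathcal S$ multiplies each spherical harmonic of degree $j$ by the mean of $c_j(p\cdot q)$. Here $c_j$ is the Gegenbauer polynomial normalised by $c_j(1)=1$. For $j\le3$, this multiplier is therefore $1+O(b)$.

Let $P$ be a fixed polynomial in $u$ of degree at most two. Then $\mathcal SP-P=O(b)$ uniformly. Also, $\mathcal S(y_1P)-y_1P$ is represented on the sphere by a polynomial of degree at most three with coefficients $O(b)$. It is odd in $y_1$, so it is $O(b|y_1|)$. By (A4), both $M=K_S$ and $M=W_S$ satisfy
$$\int M\,du=1+O(b),\qquad\int(u-x)M\,du=O(b),\qquad\int|u-x|^2M\,du=O(b).$$
Since $M\ge0$, Taylor's formula gives $\int Mg\,du-g(x)=O(b\|g\|_{C^2})$. Taking $g=f$ for $r=0$, and $g=\partial f/\partial u_l$ for $r=1$, proves (ii).

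*Proof of (iii).* Put $\Delta^2=\{|x-u|^2+(z-\zeta)^2\}/b$. Then
$$x\cdot u+z\zeta=1-\frac{b\Delta^2}2,\qquad1+\frac{z^2}b\le2(1+s)(1+\Delta^2).$$
Together with $I_0(s)\lesssim e^s(1+s)^{-1/2}$, these give
$$K_S(x,u)\lesssim\frac{(1+\Delta)e^{-\Delta^2/2}}{b^{d/2}(z+\sqrt b)}. \tag{A5}$$

Let $A=I_1/I_0$, which satisfies $0\le A(s)\le s/2$ and $|1-A(s)|\lesssim1/s$. By (A3),
$$\nabla_x\log K_S=\frac1b\left[(u-x)+x\left\{1-\frac\zeta zA(s)\right\}\right].$$
If $z\ge\sqrt b$, the expression in braces has modulus at most
$$\frac{|z-\zeta|}z+\frac{Cb}{z^2}\lesssim\frac{\sqrt b(1+\Delta)}z.$$
If $z<\sqrt b$, its modulus is at most $1+\zeta^2/(2b)\lesssim(1+\Delta)^2$. Since $|u-x|\le\sqrt b\,\Delta$, in both cases
$$|\nabla_x\log K_S|\lesssim\frac{(1+\Delta)^2}{\sqrt b(z+\sqrt b)}. \tag{A6}$$

Because $\int K_S\,du=1$,
$$n\operatorname{tr}\operatorname{Var}\{\hat f_S^{(r)}(x)\}\le\sup_u\left\{K_S\,|\nabla_x\log K_S|^{2r}f(u)\right\}.$$
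Substituting (A5) and (A6) proves the general bound. If $f$ vanishes on the boundary, then
$$f(u)\lesssim\zeta^2\lesssim(z+\sqrt b)^2(1+\Delta)^2,$$
which gives the improved bound. ■

### A.3. Proof of Theorem 3.1

Suppose first that $\Omega$ is not an ellipsoid, and write $\varepsilon=B+\eta$. Steps 1–3 treat $d=2$.

*Step 1: an approximate symmetry.* For each $x\in\partial\Omega$, choose a supporting line with inward unit normal $\nu_x$ and unit tangent $\tau_x$. The affine function $\ell_x(y)=\nu_x\cdot(y-x)$ is nonnegative on $\Omega$. Write
$$U_x-x=Z_x\tau_x+N_x\nu_x,\qquad\sigma_x=E|Z_x|.$$
Then $N_x\ge0$ and $EN_x\le B$. For $y\in\Omega$ we have $|\det(y-x,\tau_x)|=\ell_x(y)$, and hence
$$E|\det(y-x,U_x-x)|=\sigma_x\ell_x(y)+O(B).$$
The left-hand side equals $|y-x|\,E|\xi\cdot(U_x-x)|$, where $\xi$ is a unit vector orthogonal to $y-x$. By the definition of $\eta$, interchanging $x$ and $y$ changes it by $O(\eta)$. Therefore
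$$\sigma_x\ell_x(y)=\sigma_y\ell_y(x)+O(\varepsilon)\qquad\text{for all }x,y\in\partial\Omega. \tag{A7}$$

*Step 2: an approximate conic.* Fix noncollinear points $y_1,y_2,y_3\in\partial\Omega$, with barycentric coordinates $p_1,p_2,p_3$. Put $M_{jl}=\sigma_{y_j}\ell_{y_j}(y_l)$. By (A7), $M_{jl}-M_{lj}=O(\varepsilon)$. For $x\in\partial\Omega$ and $y\in\Omega$, we use (A7) and the fact that each $\ell$ is affine to obtain
$$\begin{aligned}\sigma_x\ell_x(y)&=\sum_jp_j(y)\,\sigma_x\ell_x(y_j)\\&=\sum_jp_j(y)\,\sigma_{y_j}\ell_{y_j}(x)+O(\varepsilon)\\&=\sum_{j,l}M_{jl}\,p_j(y)p_l(x)+O(\varepsilon).\end{aligned} \tag{A8}$$
Take $y=x$ and recall that $\ell_x(x)=0$. The polynomial $Q=\sum_{j,l}M_{jl}p_jp_l$ is thus $O(\varepsilon)$ on $\partial\Omega$.

The zero set of a nonzero polynomial of degree at most two contains a simple closed curve only if that set is an ellipse, in which case it equals the curve. Since $\Omega$ is not an ellipse, $\sup_{\partial\Omega}|\cdot|$ is a norm on these polynomials. The products $p_jp_l$ with $j\le l$ form a basis of them. Equivalence of norms gives $M_{jl}+M_{lj}=O(\varepsilon)$, and so $M_{jl}=O(\varepsilon)$.

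*Step 3: from the boundary to the interior.* Let $y$ be the centre of a disc in $\Omega$. Then $\ell_x(y)$ is at least the radius of the disc, so (A8) gives $\sigma_x=O(\varepsilon)$. Thus $E|U_x-x|=O(\varepsilon)$ on $\partial\Omega$.

For any $x\in\Omega$ and unit vector $\xi$, there is $y\in\partial\Omega$ with $\xi\cdot y=\xi\cdot x$. Hence
$$E|\xi\cdot(U_x-x)|\le E|U_y-y|+\eta=O(\varepsilon).$$
Applying this to the two coordinate directions proves (2) for $d=2$.

*Step 4: higher dimensions.* We use the classical fact that a convex body is an ellipsoid if all its two-dimensional orthogonal projections are ellipses (see Gardner 2006, Chapter 3). To verify it, split the support function into its odd and even parts. The odd part is linear on every plane through the origin, and hence linear. The square of the even part satisfies the parallelogram law, and hence is a positive definite quadratic form.

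Consequently, some plane $F$ has a projection $\pi_F\Omega$ that is not an ellipse. A limit of ellipses that has nonempty interior is an ellipse, so the same is true of all planes near $F$. We may therefore choose finitely many such planes that together span $\mathbb R^d$.

Fix one of them. For each $x'\in\pi_F\Omega$, choose any $x\in\Omega$ with $\pi_Fx=x'$, and set $U'_{x'}=\pi_FU_x$. This planar family has displacement at most $B$ and distortion at most $\eta$. Steps 1–3 give $E|\pi_F(U_x-x)|=O(\varepsilon)$, with a constant that does not depend on the chosen preimages. The bound therefore holds for every $x\in\Omega$. Summing over the chosen planes proves (2).

*The converse.* Let $\Omega$ be an ellipsoid, and let $U_x$ be drawn from the spherical kernel transferred to $\Omega$. By Theorem 2.1(i), $T$ maps a smooth function of $\xi\cdot u$ to a function of $\xi\cdot x$. Uniform approximation extends this to continuous functions, so $\eta=0$. The proof of Theorem 2.1(ii) gives $B\lesssim b$. By (A5), the density of $U_x$ at the centre $x$ of $\Omega$ is $O(b^{-d/2})$, so $H\gtrsim\sqrt b$. Thus (2) fails as $b\to0$. ■

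### A.4. Proof of Theorem 2.2

An invertible affine map preserves property (1) and the degrees of polynomials. It changes the MISE and the derivative bounds only by constant factors. We may therefore take any ellipsoid to be the unit ball. Set
$$\gamma=\begin{cases}d+2r&\text{in case (i)},\\(d+2r)/2&\text{in case (ii)},\\(d+3)/2&\text{in case (iii)}.\end{cases}$$
In each case the asserted rate is $n^{-2/(2+\gamma)}$.

#### A.4.1. Upper bounds

On the unit ball,
$$\int_\Omega\{z(x)+\sqrt b\}^{-1}dx\lesssim1,\qquad\int_\Omega\{z(x)+\sqrt b\}^{-3}dx\lesssim b^{-1/2}.$$
If $D\ne\Omega$, then $z$ is bounded away from zero on $D$. In each case Theorem 2.1 therefore gives
$$MISE_r\lesssim b^2+n^{-1}b^{-\gamma}.$$
The choice $b\asymp n^{-1/(2+\gamma)}$ yields the asserted rate.

#### A.4.2. Lower bounds

Let $K$ satisfy Assumption 2.3. Suppose that $MISE_r(K,f)\le\rho^2$ for every polynomial density $f\in\mathcal F_r$ of degree at most two, where $0<\rho\le c$. We show that $\rho^{2+\gamma}\gtrsim n^{-1}$.

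*Step 1: a small bias gives a small displacement.* As in Korovkin's (1960) theory of positive operators, polynomials of low degree suffice as test functions. Let $P$ be one of $u_1,\dots,u_d$ and $|u|^2/2$. Because $L>f_0$, the density $f_0+c(P-\bar P)$ belongs to $\mathcal F_r$ for a small constant $c$, and so does $f_0$. The MISE dominates the integrated squared bias, so linearity gives
$$\|\nabla^r(TP-P)\|_{L^2(D)}\lesssim\rho.$$
By Lemma A.1(a), $TP-P$ is a polynomial of degree at most two. Equivalence of norms therefore gives
$$\sup_\Omega|\nabla(TP-P)|\lesssim\rho$$
for either value of $r$. By Lemma A.1(b), this says that
$$|\lambda-1|\lesssim\rho,\qquad\sup_{x\in\Omega}\Big|\int u\,dW_x-x\Big|\lesssim\rho.$$
For small $\rho$, the family $(U_x)$ is thus well defined, and it satisfies
$$\eta=0,\qquad|1-\lambda|\le1/8,\qquad B\le a,\qquad\text{where }a=C\rho.$$

*Step 2: a small displacement gives a large variance.* We claim that
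$$V_r\gtrsim a^{-\gamma}. \tag{A9}$$
In case (i), Theorem 3.1 gives $H\lesssim a$, and (A9) follows from Lemma A.3(b). In case (ii), Lemma A.2 gives $H\lesssim\sqrt a$, and (A9) follows in the same way.

In case (iii), let $1-a\le|x|\le1$ and $\omega=x/|x|$. Lemma A.2 gives
$$E|\omega\cdot(U_x-x)|\le3a,\qquad E|\tau\cdot(U_x-x)|\le3\sqrt a$$
for every unit vector $\tau\perp\omega$. Hence $\Xi_x$ contains the cylinder
$$\left\{t\omega+\xi':\ |t|\le\frac1{48a},\ \ \xi'\perp\omega,\ \ |\xi'|\le\frac1{48\sqrt a}\right\}.$$
The integral of $|\xi|^2$ over this cylinder is at least $c\,a^{-3}a^{-(d-1)/2}$. The points $x$ under consideration fill a shell of volume of order $a$. Lemma A.3(a) now gives $V_1\gtrsim a^{-(d+3)/2}$, which is (A9).

*Step 3: conclusion.* For i.i.d. random vectors $Z_i$,
$$E\Big|\frac1n\sum_{i=1}^nZ_i\Big|^2\ge\frac1nE|Z_1|^2.$$
Apply this under $f_0$ to $Z_i=\nabla_x^rK(x,X_i)-f_0^{(r)}(x)$, and integrate over $D$. By (A9), for small $\rho$,
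$$\rho^2\ge MISE_r(K,f_0)\ge\frac{cV_r-C}n\gtrsim\frac{\rho^{-\gamma}}n.$$
Thus $\rho^2\gtrsim n^{-2/(2+\gamma)}$, with a constant that does not depend on $K$. Only polynomial densities of degree at most two have been used. ■

### A.5. Proof of Corollary 3.2

Let $U_x$ be drawn from $K(x,\cdot)$. Its $j$th coordinate has a beta distribution. The mean is $(x_j+b)/(1+2b)$ for the product beta kernel and $(x_j+b)/\{1+(d+1)b\}$ for the Dirichlet kernel. Hence $B\lesssim b$.

At the centre of $\Omega$, both parameters of each beta distribution are of order $1/b$. The normal limit of the beta distribution gives $H\gtrsim\sqrt b$. Neither the cube nor the simplex is an ellipsoid, so Theorem 3.1 yields $\eta\gtrsim\sqrt b$ for small $b$.

Choose $\xi$, $x$ and $y$ that attain at least $\eta/2$ in the definition of $\eta$, and put $t=\xi\cdot x=\xi\cdot y$. Let $f(u)$ be proportional to $1+|\xi\cdot u-t|$. Its normalising constant is bounded above and away from zero, so $f$ has a bounded Lipschitz constant. It is constant along $y-x$, and
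$$|Tf(x)-Tf(y)|\gtrsim\eta\gtrsim\sqrt b.\qquad ■$$
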